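# The price of a private downlink when the central model is preserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed learning with a trusted server that keeps its own model secret. Only the messages sent to the workers must be differentially private, against any coalition of $m$ of the $N$ workers. For smooth strongly convex losses, the optimal excess risk of a published $(\varepsilon,\delta)$-private model is $1/N+\rho^2$, with $\rho=\sqrt d/(\varepsilon N)$. We show that a preserved model can do much better. For losses with an $M$-Lipschitz Hessian and $q$ gradient queries per worker, the minimax risk is, up to logarithmic factors,
$$\frac1N+\frac{\min(m,d/q)}{N}\,\rho^2+M^2\rho^4 .$$
The usual cost of privacy is thus multiplied by the fraction of workers that collude, down to a floor set by the curvature. For small coalitions and smoothness of order $p$, this floor is $\rho^{2p}$. The upper bound comes from a new algorithm, Priv-MCM, which runs in $O(\log N)$ rounds. The lower bound holds for all gradient-based protocols. It shows that higher-order smoothness is necessary for any gain, and that worker-dependent messages are necessary too unless the total number of queries exceeds $d$.

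## 1 Introduction

In federated learning, a server repeatedly sends a model to $N$ workers and collects their gradients. Even when the server is trusted, these models leak the data of each worker to the others. The usual remedy is to make the whole trajectory differentially private [16]. Each update is perturbed before it is applied, and everybody holds the same noisy model. For strongly convex problems in dimension $d$, the optimal excess risk of a private model is, up to logarithms [3, 10],
$$\frac1N+\rho^2,\qquad \rho:=\frac{\sqrt d}{\varepsilon N}.$$
The privacy term dominates as soon as $d\gg\varepsilon^2N$.

Philippenko and Dieuleveut [1] met a similar situation with compression noise. Their algorithm MCM *preserves* the central model and perturbs only the copies sent to the workers. The downlink noise then affects only second-order terms. Their variant Rand-MCM sends an independent copy to each worker. They suggest that the same design could provide privacy with a trusted server, but they prove no such guarantee.

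We ask the corresponding quantitative question: **if only the downlink has to be private, how accurate can the preserved model be?**

The analysis of compression does not answer it, because compression noise is proportional to the transmitted vector, while privacy noise has a fixed scale. The lower bounds of private optimization do not answer it either, because they constrain the output. Here the output is unconstrained, and privacy restricts only the points at which gradients are computed.

**Potential impact.** The question arises when the coordinator uses the model internally and the participants distrust one another, for instance a regulator working with competing firms. As an example, take $\varepsilon=1$, $d=N^{3/2}$ and a Lipschitz Hessian. A published private model has worst-case risk of order $N^{-1/2}$. The preserved model reaches the non-private rate $\tilde O(1/N)$, even if $\sqrt N$ workers collude.

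**Contributions.**

1. We propose Priv-MCM, and prove its privacy and its rate (Theorem 1).
2. We prove a lower bound for every protocol that accesses the losses through gradients (Theorem 2).
3. For Lipschitz Hessians, we determine the minimax rate jointly in the coalition size and the query budget (Theorem 3).

Section 2 describes the framework and the algorithm. Sections 3 and 4 state the results, which are proved in the supplementary material.

**Table 1.** Minimax excess risk up to logarithms, under the conditions of Theorem 2, for $\log N\lesssim q\le d/m$. The first row is known.

| What is private | Losses | Risk |
|---|---|---|
| Final model [3, 10] | any smoothness | $1/N+\rho^2$ |
| Broadcast downlink, $qN\le d$ | any smoothness | $1/N+\rho^2$ |
| Downlink | Lipschitz gradient | $1/N+\rho^2$ |
| Downlink | Lipschitz Hessian | $1/N+\frac mN\rho^2+\rho^4$ |
| Downlink, $m\lesssim\rho^{-2}$ | order $p\ge3$ | $1/N+\rho^{2p}$ |
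| Downlink | quadratic | $1/N+\frac mN\rho^2$ |

## 2 Problem statement

Worker $i$ holds a loss $F_i:\mathbb R^d\to\mathbb R$ from a class $\mathcal F$, specified in Section 3. The losses are drawn i.i.d. from an unknown distribution. We want to minimize $F=\mathbb E F_i$, whose minimizer is $w_*$ and whose minimum is $F_*$. We write $\bar F=\frac1N\sum_iF_i$, and $\bar w$ for the minimizer of $\bar F$.

### 2.1 Private downlink framework

In each round of a *protocol*, the server sends an arbitrary message to each worker. The worker evaluates $\nabla F_i$ at points determined by its messages and its earlier gradients, and replies with any function of what it has seen. Whatever the answers, each worker makes at most $q$ queries in total. All randomness is supplied by the server, which finally outputs a model. This covers local steps and compression in both directions.

The *view* of a set $S$ of workers is the list of messages they receive. We write $X\approx_{\varepsilon,\delta}Y$ if $\mathbb P(X\in E)\le e^\varepsilon\mathbb P(Y\in E)+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged.

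**Definition 1.** A protocol has an *$(m,\varepsilon,\delta)$-private downlink* if the following holds for every $S$ with $|S|\le m$ and every $j\notin S$. On any two inputs in $\mathcal F^N$ that differ only in $F_j$, the views of $S$ are $\approx_{\varepsilon,\delta}$.

For $m=1$ this is the marginal differential privacy of Kannan et al. [12]. For $m\ge N-1$ it is the joint differential privacy of Kearns et al. [13]. Network differential privacy [8] also constrains only local views.

### 2.2 The algorithm Priv-MCM

The algorithm has an integer order $p\ge2$. Let $\mathrm{Proj}_r$ be the projection on the centered ball of radius $r$. All vectors $\xi,\zeta,\zeta'$ below are independent standard Gaussians, kept secret by the server.

**Memory.** The server first runs private gradient descent from $v_0=0$ and broadcasts the iterates:
$$v_{k+1}=\mathrm{Proj}_1\big(v_k-\gamma(\nabla\bar F(v_k)+\sigma_0\zeta'_k)\big),\qquad H:=v_K. \tag{1}$$
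From then on, the preserved model is $w_k=H+\Omega_k$, with $\Omega_0=0$. The next three steps are repeated for $k=0,\dots,K-1$.

**Downlink.** Worker $i$ receives $p-1$ noisy copies of $\Omega_k$:
$$u^i_{k,l}=\Omega_k+\sigma\xi^i_{k,l},\qquad l=1,\dots,p-1 .$$

**Uplink.** For a small $t>0$, the worker returns
$$g^i_k=\sum_{h=0}^{p-1}\frac1{h!\,t^h}\sum_{J\subseteq\{1,\dots,h\}}(-1)^{h-|J|}\,\nabla F_i\Big(H+t\sum_{l\in J}u^i_{k,l}\Big). \tag{2}$$

**Update.** The server sets
$$\Omega_{k+1}=\mathrm{Proj}_r\Big(\Omega_k-\gamma\Big(\frac1N\sum_ig^i_k+\tau\zeta_k\Big)\Big). \tag{3}$$

The output is $w_K$.

For $p=2$ and $t=1$, the worker returns $\nabla F_i(H+u^i_{k,1})$. This is the step of Rand-MCM with a frozen memory and a Gaussian channel. As $t\to0$, (2) becomes an unbiased estimator of the Taylor polynomial of $\nabla F_i$ around $H$, evaluated at $w_k$. The bias then depends on $\|w_k-H\|$ and no longer on $\sigma$.

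**Remark 1 (Related work).** Later work on downlink compression, such as [11], improves the rates of [1] but does not consider privacy. The closest result in spirit is by Cadambe et al. [6], on differentially private secure multiplication. There, a decoder estimates a product with a mean squared error that is the square of a coalition's error on each factor, using noise layers that act as finite differences. Yang et al. [21] mask a neural network with secret noise and use its layered structure to recover exact gradients. Learner-private optimization [19, 20] counts the additional queries needed to hide a minimizer from an eavesdropper. Menart and Nikolov [17] impose privacy on the answers of the oracle, whereas we impose it on the queries. To our knowledge, no minimax rate was known under Definition 1.

**Remark 2 (Borrowed ideas).** The preserved model, the memory and the independent copies come from [1]. Evaluating a Taylor expansion at independent copies is a classical way to reduce bias in functional estimation. The lower bound uses fingerprinting [5] in its score form [7], the passage from Fisher information to mutual information of [2], private selection [15], and Maurey's sampling argument [18].

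## 3 Assumptions and theoretical analysis

Fix $L\ge3$, an integer $p\ge1$ and $M\in[0,L]$. The class $\mathcal F$ consists of the $C^{p+1}$ functions $f$ that satisfy both assumptions below.

**Assumption 1 (Smoothness and strong convexity).** $I\preceq\nabla^2f\preceq LI$ everywhere, and $\|\nabla f(0)\|\le1$.

**Assumption 2 (Order $p$).** $\|D^hf\|\le M$ everywhere in operator norm, for $3\le h\le p+1$.

For $p=1$, Assumption 2 is empty and we set $M=1$. The case $p=2$ is that of a Lipschitz Hessian, and $p=2$, $M=0$ gives the quadratic losses. By Assumption 1, $\bar w$ and $w_*$ lie in the unit ball.

**Notation and settings.** Throughout, $N\ge3$, $1\le m\le N$, $0<\varepsilon\le1$, $0<\delta<1$ and $\rho\le1$. In particular, $\varepsilon\ge1/N$ and $\rho\ge1/N$. Let $\ell=\log(N/\delta)$. Constants $C,c,C_i,c_i$ depend only on $p$ and $L$. We take
$$\gamma=\frac1{2L},\qquad K=\lceil16L\log N\rceil,\qquad r=\min(2,\,C_2\ell^{3/2}\rho),$$
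$$\sigma_0=\frac{C_1\ell}{\varepsilon N},\qquad \sigma=\frac{C_1\ell^2\sqrt m}{\varepsilon N},\qquad \tau=\frac{C_1\ell\,\sigma}{\sqrt N},$$
where first $C_1$ and then $C_2$ are chosen large enough.

**Theorem 1 (Privacy and convergence of Priv-MCM).** *Suppose that $p=2$, or that $p\ge3$ and $\ell^5m\rho^2\le c$. For $t$ small enough, depending only on the parameters, Priv-MCM has an $(m,\varepsilon,\delta)$-private downlink and makes $O(\log N)$ queries per worker. On every input in $\mathcal F^N$,*
$$\mathbb E\|w_K-\bar w\|^2\le C\Big(\ell^6\frac mN\rho^2+\ell^{3p}M^2\rho^{2p}\Big). \tag{4}$$
*Consequently,*
$$\mathbb E[F(w_K)-F_*]\le C\Big(\frac1N+\ell^6\frac mN\rho^2+\ell^{3p}M^2\rho^{2p}\Big). \tag{5}$$

**The two privacy terms.** Each copy carries noise of norm about $\rho\sqrt m$. The server averages $N$ replies, which leaves a variance of $m\rho^2/N$. The memory is at distance about $\rho$ from $\bar w$, so the Taylor remainder is about $M\rho^p$.

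**Control of the sensitivity.** A reply can have norm $\rho\sqrt m$, which is much larger than $1$ for large coalitions. Calibrating $\sigma$ to this worst case would amplify the noise at each iteration. However, the large part of the reply of worker $j$ is a Gaussian vector that the coalition never sees. The server noise $\tau\zeta_k$ hides it, and only increases the variance by logarithmic factors.

**Theorem 2 (Lower bound).** *There is a constant $C_0$ such that the following holds if $N\ge C_0$, $d\ge C_0\log^2N$, $\delta\le N^{-5}$ and $1\le q\le e^{d/C_0}$. For every protocol with an $(m,\varepsilon,\delta)$-private downlink and $q$ queries per worker, there is a distribution on $\mathcal F$ for which the output $w_{\rm out}$ satisfies*
$$\mathbb E[F(w_{\rm out})-F_*]\ge c\Big(\frac1N+\frac{\min(m,d/q)}N\rho^2+M^2\rho^{2p}\Big).$$

**When privacy is free.** Take $M=1$ and $\log N\lesssim q\le d/m$. Up to logarithms, the non-private rate $1/N$ is attainable if and only if
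$$d\lesssim\varepsilon^2\min\big(N^2/m,\ N^{2-1/p}\big).$$
For a published model, the condition is $d\lesssim\varepsilon^2N$.

**Higher-order smoothness is necessary.** For $p=1$ the lower bound is $1/N+\rho^2$, even without collusion and with exponentially many queries. The memory $H$ already attains this rate. Thus, unlike compression noise in [1], privacy noise cannot be made second-order under smoothness alone.

**Randomization is necessary.** Suppose that all workers receive the same messages, as in MCM. Privacy for $m=1$ then implies privacy for $m=N$. If $qN\le d$, Theorem 2 gives a risk of order at least $\rho^2$, even for quadratic losses.

## 4 Extensions

### 4.1 Trade-off with the number of queries

The ratio $d/q$ in Theorem 2 is also tight. With many queries, the server can sketch the local Hessians along public directions.

**Theorem 3.** *Let $p=2$ and $q\ge C\log N$. There is a broadcast protocol with $q$ queries per worker and an $(N,\varepsilon,\delta)$-private downlink whose excess risk is at most*
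$$C\Big(\frac1N+\ell^4\frac d{qN}\rho^2+\ell^6M^2\rho^4\Big).$$
*Hence, under the conditions of Theorem 2, the minimax risk for every $m$ is, up to powers of $\ell$,*
$$\frac1N+\frac{\min(m,d/q)}N\rho^2+M^2\rho^4 .$$

### 4.2 Publishing a few predictions

**Proposition 4.** *Let $U$ be a fixed $d_0\times d$ matrix with $\|U\|\le1$. In the setting of Theorem 1, the privacy guarantee still holds if every worker also receives $Uw_K+\mathcal N(0,\sigma_1^2I)$, where $\sigma_1=C_1\ell^{3/2}/(\varepsilon N)$.*

The added squared error is $\tilde O(d_0/(\varepsilon N)^2)$, which does not involve $d$.

## 5 Conclusion

Preserving the central model reduces the cost of privacy to a collusion term and a curvature term, and both are unavoidable. The minimax rate is determined for all coalition sizes when $p\le2$, and for $m\lesssim\rho^{-2}$ when $p\ge3$. For $p\ge3$ and larger coalitions, our best upper bound is that of order two. When $q\le d/m$, this leaves a gap only in the window $\rho^{-2}\lesssim m\lesssim N\rho^2$.

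The results have other limits. We have not optimized the dependence on the condition number. Privacy assumes that the losses belong to $\mathcal F$ and that the workers follow the protocol, and (2) assumes exact arithmetic. The lower bound concerns gradient access, so it does not cover workers who upload their entire loss.

# Supplementary material

Appendix A collects three lemmas. Appendix B proves the upper bounds, and Appendix C proves Theorem 2.

## A Technical results

We use standard properties of $\approx$ [9]. It is preserved by post-processing and by mixtures, and its parameters add under adaptive composition. A chain of relations $\approx_{\varepsilon_i,\delta_i}$ with $\sum\varepsilon_i\le1$ relates its endpoints with parameters $(\sum\varepsilon_i,\ e\sum\delta_i)$.

**Lemma 1 (Gaussian composition [4]).** *Let $Y_k=a_k(Y_{<k})+\sigma_kZ_k$ and $Y'_k=a'_k(Y'_{<k})+\sigma_kZ_k$, with independent standard Gaussian vectors $Z_k$. Suppose that $\|a_k-a_k'\|\le\Delta_k$ everywhere, and let $A=\sum_k\Delta_k^2/\sigma_k^2$. Then $Y\approx_{\varepsilon',\delta'}Y'$ for every $\delta'\in(0,1)$, with $\varepsilon'=A/2+\sqrt{2A\log(1/\delta')}$.*

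**Lemma 2 (Small change of covariance).** *Let $0\preceq\Sigma\preceq sI$ in dimension $n$, and let $u=\log(2/\delta')$. Then $\mathcal N(0,I+\Sigma)\approx_{\varepsilon',\delta'}\mathcal N(0,I)$ with $\varepsilon'=ns^2+s\sqrt{nu}+su$.*

*Proof.* In an eigenbasis of $\Sigma$, with eigenvalues $s_l$, the log-likelihood ratio is
$$\frac12\sum_l\Big(\frac{s_l}{1+s_l}y_l^2-\log(1+s_l)\Big).$$
Under either law it has the form $b+\sum_la_l(Z_l^2-1)$, with $Z_l$ i.i.d. standard Gaussian, $0\le a_l\le s/2$ and $|b|\le ns^2$. By [14, Lemma 1], the sum has absolute value at most $2\|a\|_2\sqrt u+2\|a\|_\infty u$ with probability at least $1-2e^{-u}$. ∎

Define
$$G_i(u_1,\dots,u_{p-1})=\sum_{h=0}^{p-1}\frac1{h!}D^{h+1}F_i(H)[u_1,\dots,u_h]\in\mathbb R^d .$$

**Lemma 3.** *(i) For $t\le1$, the reply (2) differs from $G_i(u_1,\dots,u_{p-1})$ by at most $Ct(1+\max_l\|u_l\|)^p$.*

*(ii) Suppose that $p=2$, or that $\|u_l\|\le1/(4L)$ for all $l$. Then the Jacobian at $v=0$ of $v\mapsto G_i(u_1+v,\dots,u_{p-1}+v)$ is symmetric, with spectrum in $[\frac12,L+\frac12]$.*

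*Proof.* (i) The term $h=0$ is exact. For $h\ge1$, the inner sum in (2), divided by $t^h$, equals
$$\int_{[0,1]^h}D^{h+1}F_i\Big(H+t\sum_{l\le h}a_lu_l\Big)[u_1,\dots,u_h]\,da .$$
The map $D^{h+1}F_i$ is $M$-Lipschitz because $3\le h+2\le p+1$. This gives the claim.

(ii) The Jacobian is $\nabla^2F_i(H)$ plus a symmetric matrix coming from the terms $h\ge2$. That matrix is zero if $p=2$. Otherwise its norm is at most
$$M\sum_{h\ge2}\frac{(4L)^{-(h-1)}}{(h-1)!}\le L\big(e^{1/(4L)}-1\big)\le\frac12 .\qquad∎$$

## B Proofs for Priv-MCM

Set $\varepsilon'=\varepsilon/5$ and $\delta'=\delta/20$. By Gaussian concentration, there is a constant $C_3$ such that any $pNK$ standard Gaussian vectors all have norm at most $C_3\sqrt{d\ell}$, except with probability $\min(N^{-4},\delta'/2)$. When $p\ge3$, we choose the constant $c$ of Theorem 1 so that
$$r+C_3\sigma\sqrt{d\ell}\le\frac1{4L}. \tag{6}$$
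Note also that $(1-\gamma/2)^K\le N^{-4}$.

### B.1 Removing the finite differences

Call *exact run* the algorithm in which $g_k^i$ is replaced by $G_i(u^i_{k,1},\dots,u^i_{k,p-1})$.

Fix a common history and the copies of step $k$. In both runs, the vector multiplying $\gamma$ in (3) is then Gaussian with covariance $\tau^2I$. The total variation distance between these two Gaussians is at most the distance between their means divided by $\tau$.

Couple the runs step by step, using Lemma 3(i) and $\|\Omega_k\|\le2$. For every $H$, their copies and iterates coincide except with probability $CKt(1+\sigma\sqrt d)^p/\tau$. Choose $t$ so that this is at most $\min(\delta',N^{-4})$.

We always have $\|w_K-\bar w\|\le4$, and $N^{-4}\le\rho^2/N$. Events of probability $O(N^{-4})$ therefore do not affect (4).

### B.2 Convergence (Theorem 1)

The map $w\mapsto w-\gamma\nabla\bar F(w)$ is $(1-\gamma)$-Lipschitz and fixes $\bar w$. Hence (1) gives
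$$\|H-\bar w\|\le(1-\gamma)^K+\sigma_0\max_k\|\zeta_k'\| .$$
Also $\|H-\bar w\|\le2$. For $C_2$ large, $\Omega_*:=\bar w-H$ thus has norm at most $r$, except with probability $N^{-4}$. Fix such an $H$ and consider the exact run.

Let $\bar G(\Omega)=\frac1N\sum_iG_i(\Omega,\dots,\Omega)$. This is the Taylor polynomial of degree $p-1$ of $\nabla\bar F$ at $H$. Since $\nabla\bar F(\bar w)=0$, we have $\|\bar G(\Omega_*)\|\le Mr^p$. By Lemma 3(ii) and (6), the map $\Omega\mapsto\Omega-\gamma\bar G(\Omega)$ is $(1-\gamma/2)$-Lipschitz on the ball of radius $r$.

Each term of $G_i$ is multilinear, and the copies are independent given $\Omega_k$. The average reply therefore has conditional mean $\bar G(\Omega_k)$.

Each reply has conditional variance at most $C\sigma^2d$. For $p=2$ this is immediate. For $p\ge3$, expand the multilinear terms: each random term contains at least one factor $\sigma\xi$, and $r$ and $\sigma\sqrt d$ are bounded by (6). The replies are conditionally independent.

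Let $e_k=\mathbb E\|\Omega_k-\Omega_*\|^2$. Since the projection is non-expansive and fixes $\Omega_*$,
$$\begin{aligned}
e_{k+1}&\le\mathbb E\big((1-\tfrac\gamma2)\|\Omega_k-\Omega_*\|+\gamma Mr^p\big)^2+\gamma^2\Big(\frac{C\sigma^2d}N+\tau^2d\Big)\\
&\le(1-\tfrac\gamma2)\,e_k+2\gamma M^2r^{2p}+C\gamma^2\ell^6\frac mN\rho^2 .
\end{aligned}$$
Iterating $K$ times gives (4).

Finally, strong convexity gives $\|\bar w-w_*\|\le\|\nabla\bar F(w_*)\|$. The vectors $\nabla F_i(w_*)$ are i.i.d., centered, and of norm at most $1+L$. Hence $\mathbb E\|\bar w-w_*\|^2\le(1+L)^2/N$, and (5) follows from the smoothness of $F$.

### B.3 Privacy (Theorem 1 and Proposition 4)

Fix $S$ with $|S|\le m$, a worker $j\notin S$, and two inputs that differ only in $F_j$.

On the unit ball, changing $F_j$ changes $\nabla\bar F$ by at most $2(1+L)/N$. By Lemma 1, the two transcripts of (1) are $\approx_{\varepsilon',\delta'}$ when $C_1$ is large. Fix this transcript, and hence $H$.

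Call *reference run* the exact run with the reply of worker $j$ replaced by $0$. It is the same for both inputs. We compare the view of $S$ in the real run and in the reference run, in three steps.

**Step 1: finite differences.** By B.1, passing to the exact run costs $(0,\delta')$.

**Step 2: the random part of the reply of $j$ (only for $p=2$).** The vector $\xi^j_{k,1}$ influences the view of $S$ only through
$$\tau\zeta_k+\frac\sigma N\nabla^2F_j(H)\,\xi^j_{k,1}.$$
Over the $K$ iterations, these vectors form a Gaussian vector of dimension $Kd$, independent of the other noises. Its covariance is $\tau^2(I+\Sigma)$, with
$$0\preceq\Sigma\preceq sI,\qquad s=\frac{L^2\sigma^2}{N^2\tau^2}=\frac{L^2}{C_1^2\ell^2N}.$$
We have $1\le\sqrt d\le\varepsilon N$, and both $K$ and $\log(2/\delta')$ are $O(\ell)$. For $C_1$ large, Lemma 2 shows that replacing $\xi^j_{k,1}$ by $0$ for all $k$ costs $(\varepsilon',\delta')$. The reply of $j$ becomes $\nabla F_j(H)+\nabla^2F_j(H)\Omega_k$, of norm at most $1+3L$.

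**Step 3: the rest of the reply of $j$.** Condition on all $\zeta_k$ and on the noises of all workers outside $S$. If $p\ge3$, discard the event that one of the latter has norm above $C_3\sqrt{d\ell}$. This event is independent of the input and has probability at most $\delta'/2$. Outside it, (6) shows that all copies sent outside $S$ have norm at most $1/(4L)$. For every $p$, the reply of $j$ now has norm at most a constant $C_4$ that does not depend on $C_1$.

After this conditioning, $\Omega_k$ is a deterministic function of the copies previously sent to $S$. Fix values for these copies, which also fixes the replies of $S$. The reference update then reads
$$\Omega\mapsto\mathrm{Proj}_r\big(\Omega-\gamma\Psi_k(\Omega)-b_k\big),$$
where $b_k$ is a fixed vector and
$$\Psi_k(\Omega)=\frac1N\sum_{i\notin S\cup\{j\}}G_i\big(\Omega+\sigma\xi^i_{k,1},\dots,\Omega+\sigma\xi^i_{k,p-1}\big).$$
By Lemma 3(ii), the Jacobian of $\Psi_k$ on the ball of radius $r$ is symmetric with spectrum in $[0,L+\frac12]$. The reference update is therefore non-expansive.

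The other run uses the same update, with one extra term of norm at most $\gamma C_4/N$ inside the projection. By induction, the two functions giving $\Omega_k$ differ by at most
$$\Delta:=\frac{K\gamma C_4}N=O\Big(\frac\ell N\Big),\qquad k\le K.$$
At each step, $S$ receives at most $mp$ copies of $\Omega_k$, with fresh noise of scale $\sigma$. Lemma 1 applies with
$$A\le\frac{Kmp\Delta^2}{\sigma^2}=O\Big(\frac{\varepsilon^2}{C_1^2\ell}\Big).$$
The extra release of Proposition 4 adds $\Delta^2/\sigma_1^2$ to $A$, which is of the same order. For $C_1$ large, this step costs $(\varepsilon',\delta')$.

**Conclusion.** Chain the three steps for each of the two inputs, through the common reference run. This gives parameters $(4\varepsilon',6e\delta')$. Composing with (1) gives $(\varepsilon,\delta)$. ∎

### B.4 Proof of Theorem 3

Compute $H$ by (1), and collect the gradients $\nabla F_i(H)$. Let $d'=\min(d,\lfloor(q-K-1)/K\rfloor)$.

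At each of the next $K$ iterations, the server broadcasts independent uniform sets $J_k^i$ of $d'$ coordinates. Worker $i$ returns $\nabla F_i(H+te_l)$ for $l\in J_k^i$. These messages do not depend on the data, so the whole downlink is private by the analysis of (1).

Let $u_k^i=\frac d{d'}\sum_{l\in J_k^i}\langle\Omega_k,e_l\rangle e_l$. From the replies, the server computes $\nabla F_i(H)+\nabla^2F_i(H)u_k^i$, with an error that tends to $0$ uniformly as $t\to0$. Choose $t$ so that this error is at most $N^{-2}$. The server uses these vectors in (3), with $\tau=0$.

The vector $u_k^i$ has conditional mean $\Omega_k$ and variance at most $(d/d'-1)r^2\le C\ell^4\rho^2d/q$. The recursion of B.2 gives the stated bound. The minimax rate follows from Theorem 2 by taking the better of this protocol and Priv-MCM. ∎

## C Proof of the lower bound (Theorem 2)

We prove the three terms separately. In each case we bound the risk averaged over a random choice of the distribution. Since $F$ is $1$-strongly convex, it suffices to bound $\mathbb E\|w_{\rm out}-w_*\|^2$.

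For the term $1/N$, use the losses $\|w\|^2\pm\langle e_1,w\rangle$. Give the sign $+$ probability $\frac12+\frac1{8\sqrt N}$ or $\frac12-\frac1{8\sqrt N}$. The two samples are at total variation distance at most $\frac12$, and the two minimizers are at distance $\frac1{4\sqrt N}$. Le Cam's two-point bound gives $c/N$.

### C.1 Common construction and an information lemma

Let $\beta=c_0\rho$. We choose $c_0$ small first, and then $C_0$ large. An event is *likely* if it has probability at least $0.999$.

We may assume that $N\beta^2$ exceeds any fixed absolute constant. Otherwise $\rho^2=O(1/N)$, and the term $1/N$ dominates the other two.

Let $n=\lfloor d/2\rfloor$ and write $w=(a,b)\in\mathbb R^n\times\mathbb R^n$. If $d$ is odd, the last coordinate plays no role. Draw $x\sim\mathcal N(0,I_n)$.

Each worker is independently a *source* or a *probe*, with probability $\frac12$. A source holds
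$$F_i(w)=\|w\|^2-\langle z_i,a\rangle,\qquad z_i=\frac{\mathrm{sign}(y_i)}{\sqrt n},\qquad y_i=\beta x+s_i,\qquad s_i\sim\mathcal N(0,I_n),$$
where the sign is taken coordinatewise. This loss belongs to $\mathcal F$. The losses of the probes are chosen in C.2 and C.3.

With probability at least $\frac12$, both groups have at least $N/3$ members. We fix such an assignment of types. Let $z$ be the list of the $z_i$, and $\bar z$ their average.

With $\Phi$ the Gaussian distribution function, $\theta:=\mathbb E[z_i\mid x]$ has coordinates $(2\Phi(\beta x_l)-1)/\sqrt n$. The variables $n\theta_l^2/\beta^2$ are i.i.d. and bounded by $x_l^2$, and their mean tends to $2/\pi$ as $\beta\to0$. Moreover $\mathbb E\|\bar z-\theta\|^2\le3/N$. By Chebyshev's inequality, it is likely that
$$\beta/2\le\|\theta\|\le\beta,\qquad\|\bar z-\theta\|\le\beta/32 . \tag{7}$$

We write $P_V$ for the orthogonal projector on $V$. The next lemma says that a privately chosen subspace of small dimension captures little of $\theta$.

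**Lemma 4.** *Let $Y$ be a $(5\varepsilon,N^{-3})$-differentially private randomized function of $z$. Suppose that $Y$ is a family of at most $Q$ subspaces of $\mathbb R^n$, each of dimension at most $n_0$. Then, for an absolute constant $C$,*
$$\mathbb E\max_{V\in Y}\|P_V\theta\|^2\le C\beta^2\Big(c_0^2+\frac{n_0+\log Q}n\Big).$$

*Proof.* **Fisher information.** Fix $x$, and let all sums run over the sources. Set
$$\psi(Y)=\mathbb E\Big[\sum_is_i\,\Big|\,Y\Big],\qquad X_i=\langle\psi(Y),s_i\rangle,\qquad \mathcal J=\mathbb E\|\psi(Y)\|^2=\sum_i\mathbb EX_i .$$
Let $Y'$ be computed after replacing $y_i$ by an independent copy, and let $X_i'=\langle\psi(Y'),s_i\rangle$. Then $X_i\approx_{5\varepsilon,N^{-3}}X'_i$. Since $Y'$ is independent of $s_i$, we have $\mathbb EX_i'=0$ and $\mathbb E(X_i')^2=\mathcal J$. By the Jensen and Cauchy–Schwarz inequalities, both $X_i$ and $X_i'$ have second moment at most $v=3Nn^2$.

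For $u>0$,
$$\mathbb P(X_i>u)\le e^{5\varepsilon}\,\mathbb P(X_i'>u)+\min(N^{-3},v/u^2).$$
Integrating gives $\mathbb E(X_i)_+\le e^{5\varepsilon}\mathbb E(X'_i)_++2\sqrt{v/N^3}$. In the same way, $\mathbb E(X_i)_-\ge e^{-5\varepsilon}\mathbb E(X'_i)_--2\sqrt{v/N^3}$.

Since $\mathbb E(X_i')_+=\mathbb E(X_i')_-\le\sqrt{\mathcal J}$, summing over $i$ gives $\mathcal J\le C\varepsilon N\sqrt{\mathcal J}+7n$. As $n\le\varepsilon^2N^2$, we obtain $\mathcal J\le C\varepsilon^2N^2$.

**Mutual information.** The likelihood of $Y$ is a smooth function of $x$, and its logarithmic gradient is $\beta\psi(Y)$. The Gaussian logarithmic Sobolev inequality states that
$$\mathrm{KL}(\pi\|\pi_0)\le\frac12\,\mathbb E_\pi\Big\|\nabla\log\frac{d\pi}{d\pi_0}\Big\|^2,\qquad\pi_0=\mathcal N(0,I).$$
Apply it to the posterior of $x$ and average over $Y$. This gives
$$I(x;Y)\le C\beta^2\varepsilon^2N^2=Cc_0^2d .$$

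**Change of measure.** Each $\theta_l$ is a centered $(\beta/\sqrt n)$-Lipschitz function of $x_l$. Thus $\mathbb Ee^{\langle u,\theta\rangle}\le e^{\beta^2\|u\|^2/(2n)}$ for every vector $u$. For a fixed $V$ and a standard Gaussian vector $Z$ in $V$,
$$\mathbb E\exp\frac{n\|P_V\theta\|^2}{4\beta^2}=\mathbb E\exp\frac{\sqrt{n/2}\,\langle Z,\theta\rangle}\beta\le\mathbb Ee^{\|Z\|^2/4}\le2^{n_0/2}.$$
Apply the Donsker–Varadhan inequality to the law of $(x,Y)$ and the product of its marginals:
$$\frac n{4\beta^2}\,\mathbb E\max_{V\in Y}\|P_V\theta\|^2\le I(x;Y)+\log\big(Q\,2^{n_0/2}\big).\qquad∎$$

### C.2 The curvature term

We hide a bump near the minimizer, and show that privacy prevents the probes from finding it.

**The instance.** Let $\chi(u)=u_1\chi_0(\|u\|^2)$, where $\chi_0$ is smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. The operator norms of the derivatives of $\chi$ are bounded independently of $d$. Set
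$$R=\frac\beta{16},\qquad w^\circ=\Big(\frac\theta4,0\Big),\qquad\varphi(w)=c_1MR^{p+1}\chi\Big(\frac{w-w^\circ}R\Big).$$
In instance $\eta\in\{-1,0,1\}$, every probe holds $\|w\|^2+\eta\varphi(w)$. This loss belongs to $\mathcal F$ when $c_1$ is small.

Up to a constant, the population loss is $\|w-w^\circ\|^2+\eta\varphi(w)/2$. The function $\varphi$ is affine within distance $R/2$ of $w^\circ$. For $c_1$ small, the minimizer is therefore
$$w^\circ-\eta\,\frac{c_1MR^p}4\,e_1 .$$

**Claim.** *In instance $0$, with probability at least $\frac12$, no probe makes a query within distance $R$ of $w^\circ$.*

On this event the three instances produce the same output when run with the same randomness. Averaging over $\eta=\pm1$ gives a mean squared error of at least $\frac12(c_1MR^p/4)^2\ge cM^2\rho^{2p}$, as required.

*Proof of the claim.* We work in instance $0$, where the run depends on $x$ only through $z$. For a probe $i$, let $Y_i$ be the family consisting of $\{0\}$ and of $\mathrm{span}(a)$ for each of its queries $(a,b)$. By Definition 1, $Y_i$ is an $(\varepsilon,\delta)$-private function of $z$. Define
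$$\mathrm{sc}_z(Y)=\max_{V\in Y}\|P_V\bar z\| .$$
Changing one $z_i$ changes this score by at most $6/N$.

A query within distance $R$ of $w^\circ$ satisfies $\|\theta-4a\|\le\beta/4$. Under (7), this implies $\|P_{\mathrm{span}(a)}\theta\|\ge\beta/4$, and hence $\mathrm{sc}_z(Y_i)\ge\beta/8$.

Suppose that the claim fails. Then some probe has score at least $\beta/8$ with probability at least $0.49$. Call $z$ *good* if this happens with conditional probability at least $\frac14$ given $z$. By Markov's inequality, $z$ is good with probability at least $0.3$.

We now select a successful probe privately. Let $Y$ be the family of a uniformly random probe, which is still $(\varepsilon,\delta)$-private. Define the measure
$$\nu_z(E)=\mathbb E\Big[\mathbf 1_{Y\in E}\,\min\big(1,\,e^{\varepsilon N(\mathrm{sc}_z(Y)-\beta/8)/6}\big)\,\Big|\,z\Big].$$
For neighbors $z,z'$, the weights differ by a factor at most $e^\varepsilon$. Hence $\nu_z(E)\le e^{2\varepsilon}\nu_{z'}(E)+\delta$.

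Add an atom of mass $1/N$ at the trivial family $\{\{0\}\}$, which preserves this inequality. Let $Z_z\ge1/N$ be the total mass, and draw $\tilde Y$ from the normalized measure. Since $N\delta\le\varepsilon$, we have $Z_{z'}\le e^{2\varepsilon}Z_z+\delta\le e^{3\varepsilon}Z_z$. Thus $\tilde Y$ is $(5\varepsilon,N\delta)$-private, and Lemma 4 applies to it with $n_0=1$ and $Q=q+1$.

If $z$ is good, $\nu_z$ has total mass at least $1/(4N)$. The families of score below $\beta/16$ have $\nu_z$-mass at most
$$e^{-\varepsilon N\beta/96}=e^{-c_0\sqrt d/96}\le\frac1{24N},$$
because $d\ge C_0\log^2N$. Given a good $z$, the score of $\tilde Y$ is therefore at least $\beta/16$ with probability at least $(\frac14-\frac1{24})/(\frac14+1)=\frac16$.

Together with (7), this gives $\max_{V\in\tilde Y}\|P_V\theta\|\ge\beta/32$ with probability at least $0.04$. This contradicts Lemma 4 when $c_0$ is small and $C_0$ is large. ∎

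### C.3 The collusion term

Let $m'=\min(m,\lfloor c_0^2n/q\rfloor)$. If $m'=0$, then $d/q=O(1)$ and the collusion term is $O(1/N)$. Otherwise $m'\ge c\min(m,d/q)$. Set $\lambda^2=m'/N$.

**The instance.** Let $T$ and the $W_i$ be independent $n\times n$ matrices with i.i.d. standard Gaussian entries. For a small absolute constant $\kappa\le\frac16$, probe $i$ holds
$$F_i(w)=\|w\|^2+\langle b,B_ia\rangle,\qquad B_i=\frac\kappa{\sqrt n}(\lambda T+W_i),$$
except that $B_i$ is replaced by $0$ if $\|B_i\|>1$. These losses are quadratic and belong to $\mathcal F$.

A standard Gaussian matrix has norm above $3\sqrt n$ with probability at most $e^{-n/2}$. It is therefore likely that $\|T\|\le3\sqrt n$ and that no $B_i$ is truncated. In that case the run coincides with the *untruncated run*, which uses the matrices $B_i$ as drawn.

**The minimizer.** Let $\bar B$ be the mean of the truncated matrix given $T$. If $\|T\|\le3\sqrt n$, the Cauchy–Schwarz inequality gives $\|\bar B-\kappa\lambda T/\sqrt n\|\le Ce^{-n/4}$.

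The population loss is $\|w\|^2-\frac12\langle\theta,a\rangle+\frac12\langle b,\bar Ba\rangle$. The second block of its minimizer is
$$b_*=-\frac1{16}\bar B\Big(I-\frac{\bar B^\top\bar B}{16}\Big)^{-1}\theta .$$
Recall that $N^{-1/2}\le\lambda\le1$. For $\kappa$ small and $C_0$ large, (7) and $\|T\|\le3\sqrt n$ imply
$$\Big\|b_*+\frac{\kappa\lambda}{16}\frac{T\theta}{\sqrt n}\Big\|\le C\big(\kappa^3\lambda^3+e^{-n/4}\big)\beta\le\frac{\kappa\lambda\beta}{256}. \tag{8}$$
It remains to show that the server cannot estimate $T\theta/\sqrt n$.

**The posterior.** Consider the untruncated run, and condition on $x$, $z$, the randomness of the protocol and all the gradients.

Let $P_i$ project on the span of the $a$-parts of the queries of probe $i$, and $P_i'$ on the span of their $b$-parts. The gradients of this probe reveal exactly $B_iP_i$ and $P_i'B_i$. Equivalently, they reveal $\mathcal Q_i(\lambda T+W_i)$, where
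$$\mathcal Q_i(X)=XP_i+P_i'X-P_i'XP_i$$
is an orthogonal projection for the Frobenius inner product.

These observations are linear functionals of a Gaussian vector, and each is chosen from earlier observations. The posterior is therefore the same as for fixed functionals. It follows that $T$ is conditionally Gaussian, with precision operator $\mathrm{Id}+\lambda^2\sum_i\mathcal Q_i$.

Set $\Pi=\lambda^2\sum_iP_i$ and $\Pi'=\lambda^2\sum_iP_i'$. The precision is dominated by the operator $X\mapsto X+X\Pi+\Pi'X$. Since $\operatorname{tr}\Pi'\le m'q\le n/2$, at least $n/2$ eigenvalues $\pi'_l$ of $\Pi'$ are at most $1$. In an eigenbasis of $\Pi'$, the posterior covariance $\Gamma$ of $T\theta/\sqrt n$ thus satisfies
$$\operatorname{tr}\Gamma\ge\frac1n\sum_{l=1}^n\theta^\top\big((1+\pi'_l)I+\Pi\big)^{-1}\theta\ge\frac14\,\theta^\top(I+\Pi)^{-1}\theta . \tag{9}$$

**From all the probes to a coalition.** Let $y=(I+\Pi)^{-1}\theta$ and $v_i=\lambda^2P_iy$. Then $\theta-\sum_iv_i=y$, and
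$$\theta^\top(I+\Pi)^{-1}\theta=\|y\|^2+y^\top\Pi y=\Big\|\theta-\sum_iv_i\Big\|^2+\frac1{\lambda^2}\sum_i\|v_i\|^2 .$$
Let $N'\le N$ be the number of probes. Draw $m'$ of them uniformly with replacement, forming a list $S$. Let $V_S$ be the span of the $a$-parts of their queries.

The vector $\frac{N'}{m'}\sum_{i\in S}v_i$ belongs to $V_S$. Its mean is $\sum_iv_i$, and its variance is at most $\frac{N'}{m'}\sum_i\|v_i\|^2\le\lambda^{-2}\sum_i\|v_i\|^2$. Consequently,
$$\theta^\top(I+\Pi)^{-1}\theta\ge\mathbb E_S\,\mathrm{dist}(\theta,V_S)^2=\|\theta\|^2-\mathbb E_S\|P_{V_S}\theta\|^2 . \tag{10}$$

In the truncated run, $V_S$ is an $(\varepsilon,\delta)$-private function of $z$. Indeed, $S$ contains at most $m$ workers and no source, and $S$ and the losses of the probes are independent of $(x,z)$. Moreover $\dim V_S\le m'q\le c_0^2n$. Lemma 4 gives $\mathbb E\|P_{V_S}\theta\|^2\le Cc_0^2\beta^2$. By Markov's inequality, it is likely that $\mathbb E_S\|P_{V_S}\theta\|^2\le\beta^2/8$.

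The two runs likely coincide. By (7), (9) and (10), the untruncated run thus satisfies $\operatorname{tr}\Gamma\ge\beta^2/32$ with probability at least $0.99$.

**Conclusion.** Any Gaussian vector $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality, $\|X\|^2\ge\frac12\mathbb E\|X\|^2$ with probability at least $\frac1{12}$.

Apply this under the posterior to
$$X=\frac{T\theta}{\sqrt n}+\frac{16}{\kappa\lambda}\,b_{\rm out},$$
where $b_{\rm out}$ is the second block of the output. Its conditional second moment is at least $\operatorname{tr}\Gamma$. Hence $\|X\|\ge\beta/8$ with probability at least $0.99/12$.

Combining with (8) and returning to the truncated run, we get
$$\|b_{\rm out}-b_*\|\ge\frac{\kappa\lambda\beta}{128}-\frac{\kappa\lambda\beta}{256}=\frac{\kappa\lambda\beta}{256}$$
with probability at least $\frac1{20}$. Therefore
$$\mathbb E\|w_{\rm out}-w_*\|^2\ge c\lambda^2\beta^2\ge c\,\frac{\min(m,d/q)}N\,\rho^2 .$$
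This completes the proof of Theorem 2. ∎
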